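# A Layered Recursive Estimator Within a Factor $9^n$ of Minimax for $\ell_p$ Disturbances under Arbitrary Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting in recursive least squares (RLS) trades convergence speed against estimation windup. We ask how closely a recursion of fixed size can approach the best trade-off that the regressor permits. We consider $n$ parameters that follow a known linear model with invertible transition matrices, which includes ordinary parameter jumps and drift. Initial error, noise and parameter variation are measured in one weighted $\ell_p$ norm, $1\le p\le\infty$. We construct a causal linear estimator that stores one vector and one $n\times n$ matrix. For every given regressor sequence, at every step and in every direction, its worst-case error is at most $9^n$ times that of any estimator. The competitor may be nonlinear, keep all data and know the future regressors. No excitation condition is assumed. For each $p\ne2$, an exponential factor is unavoidable over this model class for causal linear observers of order $n$. For parameter jumps ($p=1$), a self-tuned forgetting factor keeps the windup below a prescribed level $W\geq1$. It also attains, with constant $W^2$, every time-varying exponential error envelope that some estimator attains with constant $9^{-n}W$.

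## 1. Introduction

An estimator must forget old data to follow a changing parameter. Without persistent excitation (PE), forgetting can make the estimate very sensitive to the next disturbance. The usual remedy for this windup is to keep the covariance matrix bounded, by resetting [3] or by directional forgetting (DF) [2, 5].

Tsuruhara and Ito [1] combine an inner DF layer with an outer layer whose forgetting factors depend on the covariance eigenvalues. Their aim is fast convergence together with small windup after parameter jumps. Their analysis treats a constant parameter under finite excitation (FE), and jumps are assessed by simulation. This leaves the underlying question open. What is the best performance that any estimator can achieve on the regressor actually received, and can a recursion of fixed size achieve it?

Existing tracking guarantees start from an excitation hypothesis. Examples are PE [4], PE on a fixed subspace [6], and sufficient time and excitation between switches [7, 8]. They do not compare the estimator with the optimum for the given regressor.

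Such a comparison is classical for disturbances of bounded energy ($p=2$), where a Kalman-type filter is minimax [9]. Windup, however, is the peak response to jumps, which corresponds to $p=1$. Bounded noise and drift correspond to $p=\infty$. In these two cases the exact uncertainty sets are polytopes whose complexity can grow with time. Set-valued observers propagate such sets exactly [12]. Ellipsoidal [10] and parallelotopic [11] methods have fixed size but approximate at every step. We know of no earlier recursion of fixed size whose accumulated loss is bounded in terms of $n$ alone.

The closest results of this kind concern data streams. They approximate $\max_i|\phi^T(i)x|$, which corresponds to a constant parameter and $p=\infty$. Chan [15] does so with bounded memory in fixed dimension. Woodruff and Yasuda [16] obtain a factor polynomial in $n$ and in the logarithms of the stream length and condition number. Tracking also requires handling the repeated loss of information through parameter changes.

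The main contributions are as follows.

1) We propose an estimator with $n$ scalar layers and prove that it is within $9^n$ of minimax for every $p$ and every regressor sequence (Theorem 1).
2) We prove that, for $p\neq2$ and general invertible transition matrices, every causal linear observer of order $n$ loses an exponential factor (Theorem 2).
3) For parameter jumps, we tune the forgetting factor automatically from a windup budget. The resulting decay rate matches that of every estimator whose envelope constant is $9^n$ times smaller than the budget (Theorem 3).
4) We show that RLS with regressor-driven forgetting and uniformly bounded information and covariance matrices has no such guarantee, even for $n=2$ (Proposition 1).

The array form of the recursion comes from square-root filtering [14], and Lemma 1 is standard in optimal recovery [13]. Losing a constant factor per dimension is familiar from subspace chasing [17], and geometric weighting of triangular coordinates is a classical device. The new ingredient is a replacement for the Givens rotation whose losses do not accumulate over time.

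Section 2 formulates the problem, Section 3 presents the methods, and Section 4 analyzes them. Section 5 gives an analytical example, and Section 6 concludes.

*Notation.* The exponent $q$ satisfies $1/p+1/q=1$. The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm and its induced matrix norm. For $a,b\ge0$, let $a\oplus b\triangleq\|(a,b)\|_p$. This operation is associative, commutative, monotone and homogeneous. The unit vectors are $e_j$, and $(u;e)$ is a stacked column vector. For $u\in\mathbb R^n$, define
$$N_\pm(u)\triangleq\big\|(3^{\pm j}u_j)_{j=1}^n\big\|_p,\qquad\text{so that}\qquad N_+(u)\le9^nN_-(u).$$

## 2. Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Consider
$$y(k+1)=\phi^T(k)\theta(k)+v(k),\qquad \theta(k+1)=F(k)\theta(k)+D(k)w(k),\tag{1}$$
where $\theta(k)\in\mathbb R^n$ and $F(k)$ is invertible. The coefficients $\phi(k),F(k),D(k)$ are otherwise arbitrary and become known at step $k$. The noise $v$ and the variation $w$ are unknown. The identification problem of [1] has $F=D=I$.

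The initial guess is $\hat\theta(0)=0$, and $\tilde\theta\triangleq\hat\theta-\theta$. A *scenario* is a choice of $(\theta(0),v,w)$. Given an invertible matrix $L(0)$ and forgetting factors $\lambda(k)>0$, its size is defined by
$$d(0)=\|L^{-1}(0)\theta(0)\|_p,\quad d^+(k)=d(k)\oplus|v(k)|,\quad d(k+1)=\lambda(k)d^+(k)\oplus\|w(k)\|_p.\tag{2}$$
Other noise weights are obtained by rescaling $\phi(k)$ and $y(k+1)$.

For $p=\infty$ and $\lambda\equiv1$, the condition $d(k)\le1$ describes bounded noise and bounded drift. For $p=1$ and $L(0)=I$, write $\Lambda(k,i)\triangleq\prod_{l=i}^{k-1}\lambda(l)$. Then
$$d(k)=\Lambda(k,0)\|\theta(0)\|_1+\sum_{i<k}\big(\Lambda(k,i)|v(i)|+\Lambda(k,i+1)\|w(i)\|_1\big).\tag{3}$$
If $\lambda(k)\le1$, a bound $\|\tilde\theta(k)\|_1\le Wd(k)$ says that each disturbance is amplified by at most $W$ and then decays according to $\Lambda$.

An *estimator* is any sequence of maps $(y(1),\dots,y(k))\mapsto\hat\theta'(k)$. These maps may depend on all past and future coefficients. Our objective is a causal recursion that competes with all estimators.

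### 2.2 Preliminaries

Let $G_k(x)$ be the minimum of $d(k)$ over scenarios with $y(1)=\dots=y(k)=0$ and $\theta(k)=x$. It is the size of the smallest disturbance that hides $x$. Such scenarios exist because $F$ is invertible, and $G_k$ is a norm. From (2), $G_0(x)=\|L^{-1}(0)x\|_p$ and
$$\begin{aligned}G_k^+(x)&\triangleq G_k(x)\oplus|\phi^T(k)x|,\\ G_{k+1}(x)&=\min\{\lambda(k)G_k^+(\xi)\oplus\|w\|_p:\ F(k)\xi+D(k)w=x\}.\end{aligned}\tag{4}$$

**Lemma 1.** *(a) Let $\nu$ be a seminorm. If an estimator satisfies $\nu(\hat\theta'(k)-\theta(k))\le\Gamma$ whenever $d(k)\le1$, then $\nu\le\Gamma G_k$.*

*(b) The minimax error for estimating $z^T\theta(k)$ under $d(k)\le1$ is*
$$E_k(z)\triangleq\max\{z^Tx:G_k(x)\le1\}.$$

*Proof.* Let $G_k(x)\le1$. A minimizing scenario and its negative both give zero outputs, and hence the same estimate $\hat\theta'$. Thus
$$2\nu(x)\le\nu(\hat\theta'-x)+\nu(\hat\theta'+x)\le2\Gamma.$$
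This proves (a) and the lower bound in (b).

For the upper bound, take the midpoint of the values $z^T\theta(k)$ over scenarios that fit the data and have $d(k)\le1$. Half the difference of two such scenarios has zero outputs and size at most one. The error is therefore at most $E_k(z)$. ∎

**Definition 1.** The regressor satisfies the FE condition on $[k_1,k_2)$ with level $\alpha_\phi>0$ if $\sum_{i=k_1}^{k_2-1}\phi(i)\phi^T(i)\ge\alpha_\phi I$.

This condition is used only in Theorem 3(c).

## 3. Proposed methods

### 3.1 Layered elimination

For $\alpha\in\mathbb R$, define
$$T_p(\alpha)\triangleq\begin{bmatrix}t&s\\-r&t\end{bmatrix},\qquad t=\frac1{\|(1,\alpha)\|_p},\quad r=\alpha t,\quad s=\frac{1-t^2}{r},\tag{5}$$
with $s=0$ when $\alpha=0$. Direct calculation gives
$$T_p(\alpha)(1;\alpha)=(1/t;0),\qquad T_p^{-1}(\alpha)=T_p(-\alpha).\tag{6}$$
For $p=2$ we have $s=r$, and (5) is a Givens rotation.

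**Algorithm 1** (sweep with exponent $p$ for $h\in\mathbb R^n$)

- **Step 1:** Form the $(n+1)\times n$ array $\begin{bmatrix}I\\h^T\end{bmatrix}$.
- **Step 2:** For $j=1,\dots,n$ in this order, let $\alpha_j$ be the current entry $(n+1,j)$. Apply $T_p(\alpha_j)$ to rows $j$ and $n+1$.

We call the $j$th operation *layer $j$*. It updates row $j$ and hands a residual row to layer $j+1$. Row $j$ still equals $e_j^T$ when layer $j$ starts. By (6), the layer removes entry $(n+1,j)$ and preserves the earlier zeros. The product $\Theta_p(h)$ of the $n$ operations therefore satisfies
$$\Theta_p(h)\begin{bmatrix}I\\h^T\end{bmatrix}=\begin{bmatrix}U_p(h)\\0\end{bmatrix},\tag{7}$$
where $U_p(h)$ is upper triangular with diagonal entries at least one. Let $\zeta_p(h)\in\mathbb R^n$ consist of the first $n$ entries of the last column of $\Theta_p(h)$.

### 3.2 Layered recursive estimator

The estimator stores $\hat\theta(k)$ and an invertible matrix $L(k)$. Measurements are processed with the exponent $p$, and forgetting with the conjugate exponent $q$.

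**Algorithm 2** (update at step $k$)

- **Step 1 (measurement):** With $h=L^T(k)\phi(k)$, set
$$L^+(k)=L(k)U_p^{-1}(h),\qquad \hat\theta^+(k)=\hat\theta(k)+L^+(k)\zeta_p(h)\big(y(k+1)-\phi^T(k)\hat\theta(k)\big).$$
- **Step 2 (uniform forgetting):** Set $\hat\theta(k+1)=F(k)\hat\theta^+(k)$ and $L=F(k)L^+(k)/\lambda(k)$.
- **Step 3 (matrix forgetting):** For each column $g$ of $D(k)$ in turn, replace $L$ by $L\,U_q^T(L^{-1}g)$. The result is $L(k+1)$.

For $p=2$, this is a square-root Kalman filter with covariance $LL^T$. If also $F=I$ and $D=0$, it is RLS with exponential forgetting.

### 3.3 Self-tuned outer forgetting factor

Now let $p=1$ and $F=D=L(0)=I$. The designer specifies a windup budget $W\ge1$, and the reported estimate starts at $\bar\theta(0)=0$.

**Algorithm 3** (update at step $k$)

- **Step 1:** Perform Step 1 of Algorithm 2 and compute $\chi(k)=\max_j3^j\|L^+(k)e_j\|_1$.
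- **Step 2:** Perform Steps 2 and 3 of Algorithm 2 with $\lambda(k)=\min\{1,\chi(k)/W\}$.
- **Step 3:** If $\chi(k)\le W$, report $\bar\theta(k+1)=\hat\theta(k+1)$. Otherwise report $\bar\theta(k+1)=\bar\theta(k)$.

The factors $\lambda(k)$ depend only on past and current regressors.

## 4. Stability analysis

We first bound one layer and then a complete sweep. The three theorems follow.

**Lemma 2.** *Consider either of the families $\{T_p(\alpha)\}_\alpha$ and $\{T_q^T(\alpha)\}_\alpha$. There is a constant $c\in[1/3,1]$, depending only on $p$ and the family, such that every member $T$ satisfies*
$$(a';b')=T(a;b)\quad\Longrightarrow\quad |a'|\oplus c|b'|\le|a|\oplus3c|b|.\tag{8}$$

*Proof.* For the first family, take $c=c_p\triangleq p^{-1/p}(2/3)^{1/q}$, with $c_\infty=2/3$. Since $1\le p^{1/p}\le2$, we have $c_p\in[1/3,1]$. The case $\alpha=0$ is immediate.

Let $p<\infty$ and $\alpha\ne0$. Then $t^p+|r|^p=1$, so
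$$\mu\triangleq\frac{|r|^p}{p}=\int_t^1x^{p-1}dx\le1-t.$$
Hölder's inequality gives
$$\frac{1-t^2}2=\int_t^1x\,dx\le(1-t)^{1/q}\Big(\int_t^1x^pdx\Big)^{1/p}\le(1-t)^{1/q}\mu^{1/p}.$$
Hence $|s|\le2p^{-1/p}(1-t)^{1/q}$, and
$$|a'|\le t^{1/q}\cdot t^{1/p}|a|+(1-t)^{1/q}\cdot2p^{-1/p}|b|.$$
A second application of Hölder's inequality yields
$$|a'|^p\le t|a|^p+\frac{2^p}{p}|b|^p.$$
Next, $|b'|\le\frac23\big(\frac32|r||a|\big)+\frac13(3|b|)$. By convexity and $c_p^p=(2/3)^{p-1}/p$,
$$c_p^p|b'|^p\le\mu|a|^p+\frac{2^{p-1}}{p}|b|^p.$$
Add the last two inequalities. Since $t+\mu\le1$ and $3\cdot2^{p-1}/p=(3c_p)^p$, we obtain (8). The case $p=\infty$ follows by letting $p\to\infty$ with $\alpha,a,b$ fixed.

For the second family, apply this result with the exponent $q$:
$$\big\|\operatorname{diag}(1,c_q)\,T_q(\alpha)\operatorname{diag}(1,1/(3c_q))\big\|_q\le1.$$
The transposed matrix has the same norm on $\ell_p$. This is (8) with $c=1/(3c_q)\in[1/3,1]$. ∎

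The coefficient of $|a|$ in (8) is exactly one, so the stored part of a layer incurs no loss. By (6), both families are closed under inversion, so (8) also holds backward.

**Lemma 3.** *Let $\Xi$ be $\Theta_p(h)$ or $\Theta_q^{-T}(h)$, and let $(u';e')=\Xi(u;e)$ with $u,u'\in\mathbb R^n$. Then*
$$N_-(u')\le N_-(u)\oplus|e|.\tag{9}$$
*If $e'=0$, then also*
$$N_+(u)\oplus|e|\le N_+(u').\tag{10}$$

*Proof.* Taking the inverse transpose preserves the order of a product. In both cases, therefore, $\Xi$ applies members of one family from Lemma 2 to the coordinate pairs $(j,n+1)$, in the order $j=1,\dots,n$.

Write the $j$th operation as $(u_j;b_j)\mapsto(u_j';b_{j+1})$, with $b_1=e$ and $b_{n+1}=e'$. Applying (8) to this operation and to its inverse gives
$$3^{-j}|u_j'|\oplus3^{-j}c|b_{j+1}|\le3^{-j}|u_j|\oplus3^{-(j-1)}c|b_j|,$$
$$3^{j}|u_j|\oplus3^{j}c|b_j|\le3^{j}|u'_j|\oplus3^{j+1}c|b_{j+1}|.$$
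Chaining each set of inequalities over $j$ yields
$$N_-(u')\oplus3^{-n}c|e'|\le N_-(u)\oplus c|e|,\qquad N_+(u)\oplus3c|e|\le N_+(u')\oplus3^{n+1}c|e'|.$$
The claims follow from $c\le1\le3c$. ∎

The norm $N_-$ will bound our error from above, and $N_+$ will bound every other estimator's error from below. Each bound propagates without loss. Their ratio $9^n$ is paid once, regardless of the number of steps.

**Theorem 1.** *Let $1\le p\le\infty$, let every $F(k)$ be invertible, and let $\lambda(k)>0$. For every regressor sequence and every $k\ge0$, Algorithm 2 has the following properties.*

*(a) $N_-(L^{-1}(k)\tilde\theta(k))\le d(k)$ for every scenario.*

*(b) $G_k(x)\le N_+(L^{-1}(k)x)$ for every $x$.*

*(c) Let $\nu$ be any seminorm. If some estimator satisfies $\nu(\hat\theta'(k)-\theta(k))\le\Gamma$ whenever $d(k)\le1$, then every scenario satisfies*
$$\nu(\tilde\theta(k))\le9^n\,\Gamma\,d(k).$$
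*In particular, $|z^T\tilde\theta(k)|\le9^nE_k(z)d(k)$ for all $z$.*

*Statements (a) and (b) also hold with $L^+(k)$, $\tilde\theta^+(k)\triangleq\hat\theta^+(k)-\theta(k)$, $d^+(k)$ and $G_k^+$.*

*Proof.* We prove (a) and (b) by induction. They hold at $k=0$ because $N_-\le\|\cdot\|_p\le N_+$. Assume that they hold at step $k$, and omit this index.

*Measurement.* Let $\epsilon=y(k+1)-\phi^T\hat\theta$. Then $v=\phi^T\tilde\theta+\epsilon=h^TL^{-1}\tilde\theta+\epsilon$. By (7), the first $n$ entries of $\Theta_p(h)(L^{-1}\tilde\theta;v)$ are
$$U_p(h)L^{-1}\tilde\theta+\zeta_p(h)\epsilon=(L^+)^{-1}\tilde\theta^+.$$
Thus (9) gives $N_-((L^+)^{-1}\tilde\theta^+)\le d\oplus|v|=d^+$.

Likewise, (7) gives $\Theta_p(h)(L^{-1}x;\phi^Tx)=((L^+)^{-1}x;0)$. By (10),
$$G_k^+(x)\le N_+(L^{-1}x)\oplus|\phi^Tx|\le N_+((L^+)^{-1}x).$$

*Forgetting.* Consider one replacement in Step 3, with current matrix $L$, column $g$, $h=L^{-1}g$ and $L'=LU_q^T(h)$. Transposing (7) gives
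$$\begin{bmatrix}L&g\end{bmatrix}=\begin{bmatrix}L'&0\end{bmatrix}\Theta_q^{-T}(h).\tag{11}$$
For any $x\in\mathbb R^n$ and $\omega\in\mathbb R$, the first $n$ entries of $\Theta_q^{-T}(h)(L^{-1}x;\omega)$ are therefore $L'^{-1}(x+g\omega)$. By (9),
$$N_-(L'^{-1}(x+g\omega))\le N_-(L^{-1}x)\oplus|\omega|.\tag{12}$$
Conversely, given $x'$, define $x$ and $\omega$ by $(L^{-1}x;\omega)=\Theta_q^T(h)(L'^{-1}x';0)$. Then (11) and (10) give
$$x+g\omega=x',\qquad N_+(L^{-1}x)\oplus|\omega|\le N_+(L'^{-1}x').\tag{13}$$

The matrix produced by Step 2 satisfies $L^{-1}F=\lambda(L^+)^{-1}$. Since $\tilde\theta(k+1)=F\tilde\theta^+-Dw$, applying (12) to the columns of $D$ in order gives
$$N_-(L^{-1}(k+1)\tilde\theta(k+1))\le\lambda d^+\oplus\|w\|_p=d(k+1).$$
Applying (13) in reverse order writes any $x$ as $F\xi+Dw$ with
$$\lambda N_+((L^+)^{-1}\xi)\oplus\|w\|_p\le N_+(L^{-1}(k+1)x).$$
By (4) and the bound on $G_k^+$, the left side is at least $G_{k+1}(x)$. This completes the induction.

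Finally, (a), (b) and $N_+\le9^nN_-$ give $G_k(\tilde\theta(k))\le9^nd(k)$. Lemma 1 then gives (c). ∎

**Remark 1.** For $p=\infty$ and $d(k)\le1$, part (a) gives a parallelotope that contains $\theta(k)$. Its half-width in each direction $z$ is at most $9^nE_k(z)$, uniformly in time. For $p=2$, the sweeps are orthogonal, and the same proof with unweighted norms gives the factor one.

**Remark 2.** Parts (a) and (b) are deterministic inequalities. They remain valid for ARX regressors and in closed loop. The comparison in (c) treats the regressor as given data, which does not change with the scenario.

We next show that the exponential dependence on $n$ is necessary. A *causal observer of order $n$* has the form
$$\hat\theta(k+1)=F(k)\big[\hat\theta(k)+K(k)\big(y(k+1)-\phi^T(k)\hat\theta(k)\big)\big],\tag{14}$$
where $K(k)$ is any function of $L(0)$ and the coefficients up to step $k$. Algorithm 2 has this form. Call an observer *$C$-competitive* if $|z^T\tilde\theta(k)|\le CE_k(z)d(k)$ for all models (1)–(2), all scenarios, all $k$ and all $z$.

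**Theorem 2.** *For each $p\in[1,\infty]$ with $p\neq2$, there is $\beta_p>1$ such that every $C$-competitive causal observer of order $n$ satisfies*
$$C\ge\beta_p^{\lfloor(n-1)/2\rfloor}.$$
*Hence the best factor in this class is $e^{\Theta(n)}$.*

*Proof.* We identify a constant loss in dimension three and then compound it.

*Step 1: the constant.* Let $\mathbf 1=(1,1,1)^T$ and
$$\beta=\beta_p\triangleq\inf_{H_0,\Pi}\ \max\{\|H_0\|_p,\|\Pi H_0\|_p\}.$$
Here $H_0$ ranges over upper triangular $3\times3$ matrices with unit diagonal, and $\Pi=I-\eta\mathbf 1^T$ with $\mathbf 1^T\eta=1$. A bound on $H_0$ also bounds $H_0^{-1}$. The sublevel sets are thus compact, and the infimum is attained.

Suppose $\beta\le1$. Inspecting the columns of a minimizing $H_0$ when $p<\infty$, or its rows when $p=\infty$, shows that $H_0=I$. Thus $\|\Pi\|_p\le1$. Averaging over coordinate permutations gives $\|I-\frac13\mathbf 1\mathbf 1^T\|_p\le1$. It follows that $\tau=0$ minimizes $\|(2,-1,-1)^T+\tau\mathbf 1\|_p$. This is false for $p=\infty$, and for finite $p$ it requires $2^{p-1}=2$. Hence $\beta>1$.

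*Step 2: an invariant.* Take $\lambda\equiv1$ and $L(0)=\varepsilon I$ with $\varepsilon>0$ small. Define
$$\mathcal K_k=\{x:G_k(x)\le1\},\qquad\mathcal Z_k=\{\tilde\theta(k):d(k)\le1\}.$$
Competitiveness means $\mathcal Z_k\subset C\mathcal K_k$. Since the observer is causal, we may choose each step's coefficients after seeing its earlier gains.

The construction has a number of steps bounded in terms of $n$. All implied constants depend only on $n,p,C$, and adding $O(\varepsilon)$ to a set means taking a neighborhood of that radius. Let $B^\ell$ be the unit $\ell_p$ ball on the first $\ell$ coordinates. Starting from $\ell=0$, we maintain
$$\mathcal K_k\subset B^\ell+O(\varepsilon),\qquad HB^\ell\subset\mathcal Z_k+O(\varepsilon).\tag{15}$$
The $n\times\ell$ matrix $H$ vanishes below its diagonal, and its diagonal entries are nonnegative powers of $\beta$. Competitiveness and (15) imply that $\mathcal Z_k$ and $H$ are $O(1)$.

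*Step 3: two operations.* To *append* an entry, choose $\phi=0$, $F=I$ and $D=e_{\ell+1}$. Then (15) holds with $\ell+1$ and the additional column $e_{\ell+1}$ in $H$.

To *merge*, suppose the last three diagonal entries equal $\beta^i$. The last diagonal $3\times3$ block of $H$ is then $J=\beta^iH_0$. If $\|H_0\|_p<\beta$, first make a measurement with
$$\phi=\psi/\varepsilon,\qquad\psi=e_{\ell-2}+e_{\ell-1}+e_\ell,\qquad F=I,\qquad D=0.$$
With $\bar K=K(k)/\varepsilon$, this gives
$$(I-\bar K\psi^T)\mathcal Z_k\subset\mathcal Z_{k+1}\subset C\mathcal K_{k+1},\qquad\mathcal K_{k+1}\subset\mathcal K_k\cap\{x:|\psi^Tx|\le\varepsilon\}.$$
Column $\ell-2$ of $H$ supplies a point $x\in\mathcal Z_k$ with $\psi^Tx\ge1/2$. Applying these inclusions to $x$ shows that $\bar K=O(1)$ and $|1-\psi^T\bar K|\le2C\varepsilon$. Thus $\bar K=K_0+O(\varepsilon)$ with $\psi^TK_0=1$.

Replace $H$ by $(I-K_0\psi^T)H$. The inclusions (15) persist, the first $\ell-3$ columns are unchanged, and the block becomes $J=\beta^i\Pi H_0$. Whether or not this measurement was needed, we now have $\|J\|_p\ge\beta^{i+1}$.

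Choose $f,u\in\mathbb R^3$ with $\|f\|_q\le1$, $\|u\|_p\le1$ and $f^TJu=\beta^{i+1}$. Define
$$F_0x=\big(x_1,\dots,x_{\ell-3},\ f_1x_{\ell-2}+f_2x_{\ell-1}+f_3x_\ell,\ 0,\dots,0\big)^T.$$
Take one step with $\phi=0$, $D=0$ and an invertible $F=F_0+O(\varepsilon)$. Since $F_0B^\ell\subset B^{\ell-2}$, (15) holds with $\ell-2$ and the matrix $F_0H\operatorname{diag}(I_{\ell-3},u)$. This matrix again vanishes below its diagonal. The three entries $\beta^i$ have become one entry $\beta^{i+1}$.

*Step 4: conclusion.* To create an entry $\beta^i$, create three entries $\beta^{i-1}$ in succession and merge them. By induction this uses $2i+1$ coordinates. For $i=\lfloor(n-1)/2\rfloor$, we reach $\ell=1$ and $H=\beta^ie_1$. Then (15) gives $\beta^i\le C+O(\varepsilon)$. Let $\varepsilon\to0$. The upper bound is Theorem 1. ∎

We now return to the trade-off between windup and convergence rate.

**Theorem 3.** *Let $p=1$, $F=D=L(0)=I$ and $W\ge1$. Fix any regressor sequence, and form $\Lambda$ and $d$ from the factors chosen by Algorithm 3.*

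*(a) For every scenario and every $k$, $\|\bar\theta(k)-\theta(k)\|_1\le Wd(k)$. In particular, no jump is amplified by more than $W$.*

*(b) Let $\lambda'(k)\in(0,1]$ be any factors, with corresponding $\Lambda'$ and $d'$. Suppose some estimator satisfies*
$$\|\hat\theta'(k)-\theta(k)\|_1\le9^{-n}Wd'(k)$$
*for all scenarios and all $k$. Then $\Lambda(k,k_1)\le W\Lambda'(k,k_1)$ for all $k\ge k_1$, and*
$$\|\bar\theta(k)-\theta(k)\|_1\le W^2d'(k).$$

*(c) Suppose $\|\phi(i)\|_2\le1$ on $[k_1,k_2)$, and the FE condition holds there with level $\alpha_\phi$. Then*
$$\Lambda(k_2,k_1)\le\frac{9^n}{W}\sqrt{\frac{n(k_2-k_1)}{\alpha_\phi}}.$$

*Proof.* By the definition of $\chi(k)$,
$$\|x\|_1\le\chi(k)N_-\big(L^+(k)^{-1}x\big),\tag{16}$$
with equality for some column $x$ of $L^+(k)$. For that column, Theorem 1(b) gives $G_k^+(x)\le9^n\|x\|_1/\chi(k)$. Consequently, for $\gamma>0$,
$$G_k^+\ge\gamma\|\cdot\|_1\quad\Longrightarrow\quad\lambda(k)\le\frac{9^n}{\gamma W}.\tag{17}$$

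(a) The claim holds at $k=0$. If $\chi(k)\le W$, then (16) and Theorem 1(a) bound the next error by
$$\chi(k)d^+(k)+\|w(k)\|_1=W\lambda(k)d^+(k)+\|w(k)\|_1\le Wd(k+1).$$
Otherwise $\lambda(k)=1$ and the estimate is held. By induction, the next error is at most $Wd(k)+\|w(k)\|_1\le Wd(k+1)$.

(b) Let $G'_k$ be the norms (4) for $\lambda'$. Lemma 1(a), applied to $\bar\theta$ and to $\hat\theta'$, gives
$$G_k\ge W^{-1}\|\cdot\|_1,\qquad G'_k\ge9^nW^{-1}\|\cdot\|_1.$$
Also $G'_k\le\|\cdot\|_1$, by taking $\xi=0$ in (4).

Fix $k_1$ and put $\rho_k=\Lambda(k,k_1)/(W\Lambda'(k,k_1))$. We show by induction on $k\ge k_1$ that $\rho_k\le1$ and $G_k\ge\rho_kG'_k$. Both hold at $k_1$, where $\rho_{k_1}=1/W$. If they hold at $k$, then
$$G_k^+\ge\rho_kG_k'^{+}\ge\frac{\rho_k}{\lambda'(k)}G'_{k+1}\ge\frac{9^n\rho_k}{W\lambda'(k)}\|\cdot\|_1.$$
By (17), $\rho_{k+1}=\rho_k\lambda(k)/\lambda'(k)\le1$. Therefore
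$$\lambda(k)G_k^+(\xi)+\|w\|_1\ge\rho_{k+1}\big(\lambda'(k)G_k'^{+}(\xi)+\|w\|_1\big).$$
Minimizing over $\xi+w=x$ gives $G_{k+1}\ge\rho_{k+1}G'_{k+1}$. This proves the bound on $\Lambda$. Now (3) gives $d\le Wd'$, and (a) gives the error bound.

(c) Let $\delta=k_2-k_1$. Consider a scenario with zero outputs and $\theta(k_2-1)=x$. For $k_1\le i<k_2$, we have $\phi^T(i)x=-v(i)+\phi^T(i)(x-\theta(i))$. Taking the Euclidean norm over $i$ gives
$$\sqrt{\alpha_\phi}\,\|x\|_2\le\sum_{i=k_1}^{k_2-1}|v(i)|+\sqrt\delta\sum_{i=k_1}^{k_2-2}\|w(i)\|_1\le\frac{\sqrt\delta\,d^+(k_2-1)}{\Lambda(k_2-1,k_1)}.$$
Apply (17) at $k=k_2-1$ with $\gamma=\Lambda(k_2-1,k_1)\sqrt{\alpha_\phi/(n\delta)}$. ∎

**Remark 3.** Part (b) holds simultaneously for all feasible sequences $\lambda'$, none of which the algorithm needs to know. By (c), for sufficiently large $W$, the envelope decays geometrically in the number of disjoint FE intervals of a given length and level. The gaps between them are arbitrary. A single interval reduces the envelope by a finite factor, and we do not claim exact convergence after one interval.

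**Remark 4.** If (b) holds with a constant $\lambda'<1$, then bounded noise and bounded drift give a bounded error. If $\Lambda$ stops decaying, (3) does not bound the effect of persistent noise. Theorem 1 with $p=\infty$ addresses that objective.

## 5. Analytical example

### 5.1 Example condition

Let $n=2$, $F=D=I$ and $0<\varepsilon\le1/4$. Consider
$$\phi(k)=(\cos\psi_k,\sin\psi_k)^T,\qquad\psi_k=\psi_{k-1}+\sigma_k\varepsilon,\qquad\sigma_k\in\{-1,1\},\tag{18}$$
and write $\phi_\perp(k)=(-\sin\psi_k,\cos\psi_k)^T$. We compare Algorithm 3 with RLS under proper forgetting [4]:
$$\begin{aligned}R(k+1)&=\bar R(k)+\phi(k)\phi^T(k),\qquad0<\bar R(k)\le R(k),\\ \hat\theta(k+1)&=\hat\theta(k)+R^{-1}(k+1)\phi(k)\big(y(k+1)-\phi^T(k)\hat\theta(k)\big).\end{aligned}\tag{19}$$
We assume that $R(0)$ is fixed and that $\bar R(k)$ depends only on $\phi(0),\dots,\phi(k)$. We also assume $\underline rI\le R(k)\le\bar rI$ for all unit regressor sequences, with fixed $\underline r,\bar r>0$. DF-RLS [2], on which the inner layer of [1] is built, meets these assumptions when $R(0)>0$ [5, Theorem 3].

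### 5.2 Results and discussion

**Proposition 1.** *(a) On every sequence (18), Algorithm 3 with $W=486$ satisfies Theorem 3(b) with $\lambda'=\cos\varepsilon-\sin\varepsilon$. It thus reduces the response to a unit jump below any fixed positive level in $O(1/\varepsilon)$ steps.*

*(b) For every rule (19) meeting the assumptions above, there is $c_0=c_0(\underline r,\bar r)>0$ with the following property. For each $\varepsilon$, there are a sequence (18) and a single jump of unit Euclidean length after which $\|\tilde\theta\|_2^2\ge\underline r/(2\bar r)$ for $\lfloor c_0/\varepsilon^2\rfloor$ steps, without noise.*

*Proof.* See the Appendix. ∎

The ratio of the recovery times is unbounded as $\varepsilon\to0$, although both methods have windup bounded independently of $\varepsilon$. Uniform bounds on the information matrix therefore suppress windup at a cost in speed that can be arbitrarily large and is avoidable.

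## 6. Conclusion

For linear models with invertible transitions and $\ell_p$ disturbances, a causal recursion of the same size as RLS is within $9^n$ of minimax on every regressor sequence. For $p\ne2$, exponential dependence on $n$ is necessary among causal observers of order $n$. For parameter jumps, a windup budget determines a forgetting factor that matches every decay envelope attainable with a constant $9^n$ times smaller.

We do not claim that the base $9$ is optimal. Theorem 2 uses general matrices $F(k)$ and $D(k)$, so it does not settle the best factor for $F=D=I$. Different exponents for noise and variation, finite-precision effects and numerical evaluation are outside the scope of this paper.

## Appendix: Proof of Proposition 1

(a) Use the observer (14) with $K(k)=\phi(k)+\sigma_k\phi_\perp(k)$ as the competitor, taking $\sigma_0=1$. Its error matrix is
$$A(k)=I-K(k)\phi^T(k)=\phi_\perp(k)\big(\phi_\perp(k)-\sigma_k\phi(k)\big)^T.$$
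Since $\phi_\perp(k-1)=\cos\varepsilon\,\phi_\perp(k)+\sigma_k\sin\varepsilon\,\phi(k)$, we have $A(k)\phi_\perp(k-1)=\lambda'\phi_\perp(k)$.

Moreover, $\|A(k)\|_2=\|K(k)\|_2=\sqrt2$ and $\lambda'\ge1/\sqrt2$. A product of $m\geq0$ consecutive error matrices therefore has norm at most $2(\lambda')^m$. The recursion $\tilde\theta(k+1)=A(k)\tilde\theta(k)+K(k)v(k)-w(k)$ gives $\|\tilde\theta(k)\|_2\le4d'(k)$, and hence $\|\tilde\theta(k)\|_1\le6d'(k)$. Since $486=9^2\cdot6$, Theorem 3(b) applies.

(b) The matrix $R(k+1)$ is determined before $\sigma_{k+1}$ is chosen. Averaging over the two signs shows that one of them gives
$$\phi_\perp^T(k+1)R(k+1)\phi_\perp(k+1)\le\phi_\perp^T(k)R(k+1)\phi_\perp(k)+\bar r\varepsilon^2.$$
Always choose such a sign. Put $f_k=\phi_\perp^T(k)(R(k)-\bar R(k))\phi_\perp(k)\ge0$. The first term on the right equals $\phi_\perp^T(k)R(k)\phi_\perp(k)-f_k$. Telescoping gives
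$$\sum_{k<N}f_k\le\bar r+N\bar r\varepsilon^2.$$
By averaging over many disjoint intervals, each $m\ge1$ admits $k_1\ge1$ such that
$$\sum_{k=k_1}^{k_1+m-1}f_k\le2m\bar r\varepsilon^2.\tag{20}$$

Take $\theta(0)=0$, no noise, and one jump that makes $\tilde\theta(k_1)=\phi_\perp(k_1)$. Define
$$V(k)=\tilde\theta^T(k)R(k)\tilde\theta(k),\qquad\epsilon_k=\phi^T(k)\tilde\theta(k),\qquad a_k=1+\phi^T(k)\bar R^{-1}(k)\phi(k).$$
Then $a_k\ge1+1/\bar r$. For $k\ge k_1$, (19) gives
$$V(k+1)=\tilde\theta^T(k)\bar R(k)\tilde\theta(k)-\epsilon_k^2/a_k,\qquad\phi^T(k)\tilde\theta(k+1)=\epsilon_k/a_k.$$
Thus $V$ is nonincreasing and $\|\tilde\theta(k)\|_2^2\le\bar r/\underline r$. Also $\epsilon_{k_1}=0$ and
$$|\epsilon_{k+1}|\le\frac{\bar r}{1+\bar r}|\epsilon_k|+\varepsilon\sqrt{\bar r/\underline r},$$
so $|\epsilon_k|\le(1+\bar r)\varepsilon\sqrt{\bar r/\underline r}$.

Splitting $\tilde\theta(k)$ along $\phi_\perp(k)$ and $\phi(k)$ gives
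$$V(k)-V(k+1)\le2(\bar r/\underline r)f_k+(2\bar r+1)\epsilon_k^2.$$
By (20), the total decrease over the interval is at most $c_1m\varepsilon^2$, where $c_1$ depends only on $\underline r$ and $\bar r$. Set $c_0=\underline r/(2c_1)$ and $m=\lfloor c_0/\varepsilon^2\rfloor$. If $m=0$, there is nothing to prove. Otherwise, since $V(k_1)\ge\underline r$, we have $V(k)\ge\underline r/2$ throughout the interval. Hence $\|\tilde\theta(k)\|_2^2\ge\underline r/(2\bar r)$. ∎
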